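# Universal Rates of Convergence for Learning Automata with Countably Many Actions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how fast a learning automaton can converge on an arbitrary class of stationary environments with finitely or countably many actions. Responses are binary, reward probabilities are uniformly bounded away from 0 and 1, and each environment has a positive gap below its optimal actions. Constants may depend on the environment. Suppose that the optimal action is unique in each environment and varies over the class. Then the best decay of the probability of a wrong choice at instant $k$ is one of four: exponential, arbitrarily close to exponential, $1/k$, or arbitrarily close to $1/k$. We give a necessary and sufficient condition for each. For the same classes, we find all $(a,b)$ for which one automaton reaches accuracy $\epsilon$ with confidence $1-\delta$ in $O(\epsilon^{-a}+\ln^b(1/\delta))$ iterations. When ties are allowed, the best regret is bounded, arbitrarily slowly growing, logarithmic, or arbitrarily close to logarithmic. Every case occurs.**

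## I. Introduction

A learning automaton repeatedly chooses an action, receives a random reward, and tries to concentrate its choices on the best action [2]. Rajaraman and Sastry [1] asked how many iterations $K^*(\epsilon,\delta)$ it needs before, with probability $1-\delta$, its chance of a wrong choice is below $\epsilon$. They studied this number for the pursuit algorithm, whose analysis was later revisited in [3], [4].

They ended with a comparison to Probably Approximately Correct (PAC) learning, where the VC dimension of a class governs its sample complexity. Their counterpart was the *size* of a problem, the gap between its two largest average rewards. However, classes of equal size can be learned at very different speeds. We ask which speeds are possible at all, and what property of a class decides between them. The number of actions, like the number of concepts in PAC learning, may be infinite.

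We assume binary responses, countably many actions, reward probabilities in a fixed interval $[\eta,1-\eta]$, and positive size in each environment. The class is otherwise arbitrary, and constants may depend on the environment. The first two results below also assume that the optimal action is unique and is not the same throughout the class.

1. There are exactly four optimal learning curves. A margin and a teaching number of the class decide which one applies (Theorem 6.1).
2. A single automaton can have $K^*=O(\epsilon^{-a}+\ln^b(1/\delta))$ on exactly one of three regions: $b\ge1$, or $b>1$, or $1/a+1/b\le1$ (Theorem 6.2).
3. With ties allowed, there are exactly four optimal growth rates of regret. One lies strictly between bounded and logarithmic (Theorem 6.3).

Earlier work on general classes mainly concerns cumulative regret with finitely many actions. Logarithmic bounds were developed in [5]–[7] and more recently in [9], [10]. Lattimore and Munos [8] gave a sufficient condition for bounded regret and a partial converse. For countably many unstructured actions, nearly logarithmic regret goes back to Lai and Yakowitz [11]. Hanneke and Wang [12] characterized the classes in which a nearly optimal action can be found with a uniform budget. A conflict between regret and reliable identification was shown in [15]. Our model for the classification is the theory of universal rates in supervised learning [13], [14]. To our knowledge, the literature contains no such classification for the error at each instant, or for classes with infinitely many actions.

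Section II sets up the problem. Sections III and IV construct and analyze the automata, and Section V proves the lower bounds. Section VI contains the classification, Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

### A. Learning Automata

The actions are $1,2,\ldots$. If there are only finitely many, any step of an algorithm that names a nonexistent action is skipped.

Fix $\eta\in(0,1/4]$. An *environment* is a sequence $d=(d_j)$ in $[\eta,1-\eta]$ whose maximum $d^*$ is attained and whose size
$$\theta(d)=d^*-\sup\{d_j:d_j<d^*\}$$
is positive. We put $\theta(d)=1$ if all $d_j$ are equal. Let $O(d)$ be the set of optimal actions and $m(d)=\min O(d)$.

A *class* $\Omega$ is a nonempty set of environments. It is *strict* if each member has exactly one optimal action and $m$ is not constant on $\Omega$.

At instant $k\ge1$ the automaton draws an action $\alpha(k)$ from a probability vector $\mathbf p(k)$. The response is 1 with probability $d_{\alpha(k)}$ and 0 otherwise. The vector $\mathbf p(k)$ may be any measurable function of a private random seed and the earlier actions and responses. These generate a $\sigma$-field $\mathcal F_k$. The automaton may know $\Omega$, but not $d$.

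We use three elementary facts. First, comparing likelihoods gives
$$P_{d'}(F)\ge\eta^kP_d(F),\qquad F\in\mathcal F_k.\tag{2.1}$$

Second, let $N_j(T)$ count the choices of $j$ up to instant $T$. For each automaton and each $T$, there is $q_0$ such that
$$\sum_{j>q_0}E_dN_j(T)\le1/8\quad\text{for every }d.\tag{2.2}$$
Indeed, the law of the first $T$ steps has density at most $2^T$ relative to its law when all $d_j=1/2$.

Third, the mean of $N$ responses to an action deviates from its expectation by $x$ or more with probability at most $2e^{-2Nx^2}$ [20].

### B. Measures of Speed

Following [1], let $\text{error}(k)=1-\sum_{j\in O(d)}p_j(k)$. The *learning curve* and the expected number of *mistakes* are
$$e_d(k)=E_d[\text{error}(k)],\qquad M_d(T)=\sum_{k\le T}e_d(k).$$
The regret lies between $\theta(d)M_d(T)$ and $M_d(T)$.

**Definition 2.1:** A pair $a,b>0$ is *attainable* on $\Omega$ if some automaton has the following property. For every $d\in\Omega$ there is $C$ such that, for all $\epsilon,\delta\in(0,1)$,
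$$P_d\{\text{error}(k)\ge\epsilon\}\le\delta\quad\text{whenever }k\ge C\big(\epsilon^{-a}+\ln^b(1/\delta)\big).\tag{2.3}$$

*Remark 2.1:* One automaton must serve all $\epsilon$ and $\delta$. Constants, and the meaning of "for large $k$", may depend on $d$. By (2.2), this dependence is unavoidable whenever $m$ is unbounded on $\Omega$.

### C. Measures of Difficulty

For a strict class, put
$$S_j^+=\{d_j:d\in\Omega,\ m(d)=j\},\qquad S_j^-=\{d_j:d\in\Omega,\ m(d)\ne j\}.$$
Writing $m=m(d)$, and taking the distance to the empty set to be 1, define the *margin*
$$\gamma(d)=\min\Big\{\operatorname{dist}(d_m,S_m^-),\ \inf_{j\ne m}\operatorname{dist}(d_j,S_j^+)\Big\}.$$

The next definition applies to all classes.

**Definition 2.2:** Let $q\ge1$ be an integer. We say that $d'$ *$q$-imitates* $d$ if $m(d)\notin O(d')$ and $|d'_j-d_j|\le1/q$ for every $j\in O(d)$ with $j\le q$. For a set $Q$ of environments, let $\tau_q(d,Q)$ be the infimum of $\sum_{j\le q}w_j$ over $w\ge0$ such that
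$$\sum_{j\le q}w_j(d_j-d'_j)^2\ge1\quad\text{for every }d'\in Q\text{ that }q\text{-imitates }d.\tag{2.4}$$
It is infinite if there is no such $w$. The *teaching number* of a set $P$ against $Q$ is
$$\tau(P,Q)=\lim_{q\to\infty}\ \sup_{d\in P}\tau_q(d,Q).$$

The limit exists because $\tau_q$ is nonincreasing in $q$. This quantity is a robust form of the program of Graves and Lai [7], and a fractional relative of the teaching dimension [17].

An *exhaustion* is a sequence $\Omega_1\subset\Omega_2\subset\cdots$ with union $\Omega$, as in nonuniform PAC learning [16]. Our three conditions are as follows.

- **(C1)** $\Omega$ is strict and $\gamma(d)>0$ for every $d\in\Omega$.
- **(C2)** Some exhaustion has $\tau(\Omega_l,\Omega_l)=0$ for every $l$.
- **(C3)** Some exhaustion has $\sup_{l'}\tau(\Omega_l,\Omega_{l'})<\infty$ for every $l$.

*Remark 2.2:* The teaching number is nondecreasing in both arguments. Hence (C2) implies (C3), and we may always assume that $m\le l$ and $\theta\ge1/l$ on $\Omega_l$.

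A single imitator forces $\sum w_j\ge1$. Thus $\tau(P,Q)<1$ implies that, for large $q$, no member of $Q$ $q$-imitates a member of $P$, and hence that $\tau(P,Q)=0$.

Finally, (C1) implies (C2): take $\Omega_l=\{d\in\Omega:m(d)\le l,\ \gamma(d)>1/l\}$.

## III. Classes with Zero Teaching Number

### A. The Algorithm

The following estimator algorithm is specified by sets $Y_{j,N}\subset[0,1]$.

**Algorithm Dwell:** For $u=1,2,\ldots$, make the following *visit*.

1. Let $2^{j-1}$ be the largest power of two dividing $u$. Choose action $j$.
2. Keep choosing $j$ while $\hat d_{j,N}\in Y_{j,N}$. Here $N$ counts all choices of $j$ so far, and $\hat d_{j,N}$ is the mean of their responses.

### B. Analysis of Algorithm Dwell

We imagine the responses to each action drawn in advance, independently across actions. Suppose $d$ has a single optimal action $m$. The *verdict* $(j,N)$ is *wrong* if $j\ne m$ and $\hat d_{j,N}\in Y_{j,N}$, or if $j=m$ and $\hat d_{j,N}\notin Y_{j,N}$.

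**Lemma 3.1:** Let $\xi(N)>0$ be nonincreasing, with $N\xi(N)$ nondecreasing and $\sum_Ne^{-N\xi(N)/2}<\infty$. Suppose each verdict $(j,N)$ is wrong with probability at most $C_0e^{-2N\xi(N)}$. Then $e_d(k)\le Ce^{-ck\xi(k)}$ for some $C,c>0$.

*Proof:* Let $L_j$ be the last $N$ at which verdict $(j,N)$ is wrong, or 0 if there is none. The $L_j$ are independent. A union bound gives $P_d\{L_j\ge N\}\le C_1e^{-N\xi(N)}$. Hence, for $0\le\lambda\le\xi(k)/2$,
$$E_de^{\lambda(L_j\wedge k)}\le1+\lambda\sum_{N\le k}e^{\lambda N}P_d\{L_j\ge N\}\le e^{C_2\lambda},\tag{3.1}$$
where $C_2$ is independent of $j$ and $k$.

A visit to $m$ can end only at a wrong verdict. So the completed visits to $m$ contain at most $L_m$ choices, and one of the first $U=2^m(L_m+1)$ visits is a visit to $m$ that never ends.

The first $U$ visits involve only actions $j\le U$. For $j\ne m$, each choice of $j$ either starts a visit or follows a wrong verdict. Therefore no mistake occurs after instant
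$$W=U+\sum_{j\le U}L_j.$$
Moreover,
$$W\wedge k\le(U\wedge k)+(L_m\wedge k)+\sum_{j\le U\wedge k,\ j\ne m}(L_j\wedge k).$$

Put $A=2^m(1+C_2)+1$ and $\lambda=\xi(k)/(2A)$. Condition on $L_m$ and apply (3.1) to the other actions, and then apply it to $m$. This gives
$$E_de^{\lambda(W\wedge k)}\le E_de^{\lambda A((L_m\wedge k)+1)}\le e^{(1+C_2)\xi(1)/2}.$$
Since $e_d(k)\le P_d\{W\ge k\}$, Markov's inequality completes the proof. □

**Theorem 3.1:** Let $\Omega$ be strict.

(i) Under (C1), some automaton has $e_d(k)\le C_de^{-c_dk}$, with $c_d>0$, for every $d\in\Omega$.

(ii) Under (C2), for every nonnegative $\varphi(k)=o(k)$, some automaton has $e_d(k)\le e^{-\varphi(k)}$ for every $d\in\Omega$ and large $k$.

*Proof:* (i) Take $Y_{j,N}=\{y:\operatorname{dist}(y,S_j^+)<\operatorname{dist}(y,S_j^-)\}$. A verdict is right whenever $|\hat d_{j,N}-d_j|<\gamma(d)/2$. Apply Lemma 3.1 with $\xi=\gamma(d)^2/4$.

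(ii) We use slowly refined tests, in the manner of [18]. Put
$$\xi(N)=\max\Big\{N^{-1/2},\ \sup_k\min(1,k/N)\sqrt{\varphi(k)/k}\Big\}.$$
This sequence tends to zero and meets the conditions of Lemma 3.1.

Choose $q_l\ge l$ such that no member of $\Omega_l$ $q_l$-imitates another, and let $S_{j,l}=\{d_j:d\in\Omega_l,\ m(d)=j\}$. For $d\in\Omega_l$ and $j\ne m(d)$, we have $\operatorname{dist}(d_j,S_{j,l})\ge1/q_l$.

Let $l(N)$ be the largest $l\le N$ with $q_l^{-2}\ge4\xi(N)$, or 1 if there is none. Then $l(N)\to\infty$. Take
$$Y_{j,N}=\{y:\operatorname{dist}(y,S_{j,l(N)})<1/(2q_{l(N)})\}.$$
Fix $d\in\Omega$. For large $N$ we have $d\in\Omega_{l(N)}$, and every verdict $(j,N)$ is wrong with probability at most $2e^{-2N\xi(N)}$. The remaining values of $N$ are absorbed in $C_0$, so Lemma 3.1 applies. The claim follows because $\varphi(k)\le k\xi(k)^2=o(k\xi(k))$ and $k\xi(k)\to\infty$. □

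### C. Classes with Ties

**Theorem 3.2:** Let $\Omega$ be any class satisfying (C2), and let $g(T)\to\infty$. Some automaton has $M_d(T)\le g(T)$ for every $d\in\Omega$ and large $T$.

*Proof:* We first bound the mistakes uniformly on each nonempty $\Omega_l$. Choose $q\ge3l$ such that no member of $\Omega_l$ $q$-imitates another. Write $B(d)=O(d)\cap\{1,\ldots,q\}$. Choose a finite list $D\subset\Omega_l$ in which every $d\in\Omega_l$ has a representative $\tilde d$ with $B(\tilde d)=B(d)$ and $|\tilde d^*-d^*|\le1/(4q)$. Choose an integer $c$ with $2q\sum_{t\ge1}e^{-ct/(8q^2)}\le1/2$.

A *trial* of $\tilde d$ runs in rounds. Round $t$ takes $ct$ fresh responses from each action of $B(\tilde d)$. The trial stops if one of these sample means differs from $\tilde d^*$ by more than $1/(2q)$. The automaton tries the members of $D$ cyclically.

Let $d\in\Omega_l$ be the true environment. Suppose that $|d_j-\tilde d^*|\le1/q$ throughout $B(\tilde d)$. Since $d$ does not $q$-imitate $\tilde d$, the action $m(\tilde d)$ is optimal for $d$. Every $j\in B(\tilde d)$ then has $d_j\ge d^*-2/q>d^*-\theta(d)$. So this trial makes no mistakes.

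Any other trial stops in each round with probability at least $1/2$, so its expected length is at most $4qc$. A trial of the representative of $d$ never stops with probability at least $1/2$. Hence the expected total number of mistakes is at most $K_l=8qc|D|$.

If $\Omega_l$ is empty, use any automaton and put $K_l=0$. Choose $0=T_1<T_2<\cdots$ such that $K_1+\cdots+K_l\le g(T)/2$ whenever $l\ge2$ and $T>T_l$. Run the $l$-th automaton afresh during $(T_l,T_{l+1}]$. For $d\in\Omega_{l_0}$ and large $T$, we get $M_d(T)\le T_{l_0}+g(T)/2\le g(T)$. □

## IV. General Classes

### A. A Pursuit Algorithm for Every Environment

**Algorithm Knockout($n$):**

1. Make action 1 the holder.
2. For $j=\lfloor\sqrt n/2\rfloor,\ldots,2,1$, take $\lfloor n/(4j^2)\rfloor$ fresh responses from each of the holder and action $j$. The one with the larger sample mean becomes the holder, with ties resolved arbitrarily.
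3. Output the holder.

**Lemma 4.1:** Knockout($n$) uses at most $n$ responses. With $m=m(d)$ and $\theta=\theta(d)$, its output is suboptimal with probability at most $2me^{-n\theta^2/(8m^2)}$.

*Proof:* The number of responses is at most $(n/2)\sum j^{-2}\le n$. The error bound is trivial for $n<4m^2$.

Otherwise, action $m$ enters at match $m$, and each match $j\le m$ uses $N\ge n/(8m^2)$ responses per contestant. By Hoeffding's inequality, an optimal action loses such a match to a suboptimal one with probability at most $e^{-N\theta^2}$. Sum over these $m$ matches. □

Call the instants $2^u\le k<2^{u+1}$ *window* $u$, and write $\mathbf e_j$ for the $j$-th unit vector.

**Algorithm KPursuit($a$):** Let $a>1$ and $1/a+1/b=1$. The first leader is action 1. In window $u$, put $\mu=2^{-u/a}$ and start Knockout($\lfloor2^{u/b}/2\rfloor$).

1. If $i$ is the leader and the knockout next needs action $j$, set $\mathbf p(k)=(1-\mu)\mathbf e_i+\mu\mathbf e_j$. Pass the response to the knockout whenever $j$ is chosen.
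2. Once the knockout finishes, set $\mathbf p(k)=\mathbf e_i$. Its output leads in the next window. If it does not finish, the leader is unchanged.

**Theorem 4.1:** In every environment, KPursuit($a$) has $P_d\{\text{error}(k)\ge\epsilon\}\le\delta$ whenever
$$k\ge2\epsilon^{-a}+\big(64m^2\theta^{-2}\ln(4m/\delta)\big)^b.$$

*Proof:* Let $k$ lie in window $u$. Then $\mu<\epsilon$, so it suffices that the leader be optimal.

By the Chernoff bound, the preceding knockout fails to finish with probability at most $\exp(-2^{(u-1)/b}/8)$. Also $2^{(u-1)/b}\ge k^{1/b}/4$. By Lemma 4.1, the leader is suboptimal with probability at most
$$e^{-k^{1/b}/32}+2me^{1/8}e^{-k^{1/b}\theta^2/(64m^2)}\le4me^{-k^{1/b}\theta^2/(64m^2)}\le\delta.\qquad\square$$

### B. Spreading the Mistakes over Time

A *plan of order $n$* has three phases and then outputs an action. At its start, each phase issues at most $n^3$ requests for responses. A request either names its action or is *open*, in which case its action is decided when it is served. The *cost* $c_d(n)$ is the expected number of requests that do not name an optimal action.

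**Lemma 4.2:** Suppose plans of orders $n=4^3,4^4,\ldots$ are given. Suppose that, for each $d\in\Omega$ and large $n$, the output is suboptimal with probability at most $e^{-12n}$. Then some automaton satisfies, for each $d\in\Omega$ and large $n$,
$$e_d(k)\le\frac{2c_d(n)/n+1}{k},\qquad2^n\le k<2^{4n}.$$

*Proof:* For $s=1,2,3$, serve phase $s$ in the $n$ windows $sn\le u<(s+1)n$. Assign each request to a uniformly random one of these windows. Within a window, give the requests distinct, uniformly random instants. This is possible because $n^3\le2^n$. At all other instants, choose the output of the last completed plan, or action 1 if there is none.

A given request of the current phase occupies instant $k$ of window $u$ with probability $1/(n2^u)\le2/(nk)$. The output of the plan of order $n/4$ is suboptimal with probability at most $e^{-3n}\le2^{-4n}\le1/k$. Add the two contributions. □

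Now assume (C3), and choose a nondecreasing sequence $v_l>\sup_{l'}\tau(\Omega_l,\Omega_{l'})$. Given $n$, put $q=\lfloor n^{1/8}\rfloor$. Let $L$ be the largest integer $L\le q$ such that $v_L\le n$ and
$$\tau_q(d,\Omega_L)<v_l\quad\text{for all }l\le L\text{ and }d\in\Omega_l.$$
Put $L=0$ if there is none. Each fixed integer qualifies for large $n$, so $L\to\infty$.

The next plan follows the pattern of estimation, testing and fallback used in [19], [9].

**Algorithm Verify($n$):**

1. Take $\lceil n/q\rceil$ responses from each $j\le q$, with means $y_j$. Find the least $l\le L$ for which some $\tilde d\in\Omega_l$ has $|\tilde d_j-y_j|\le n^{-1/4}$ for all $j\le q$. If there is none, go to phase 3.
2. Choose $w$ satisfying (2.4) for $\tilde d$ and $\Omega_L$, with $\sum w_j\le v_l$. Take $n^2$ responses from each $j\in O(\tilde d)$ with $j\le q$, with means $x_j$. Separately, take $n_j=\lfloor25nw_j\rfloor+1$ responses from each $j\le q$, with means $z_j$. *Accept*, and output $m(\tilde d)$, if
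$$\max_j|x_j-\tilde d_j|\le\frac1{2q}\quad\text{and}\quad\sum_{j\le q}n_j(z_j-\tilde d_j)^2\le n.$$
3. If there was no acceptance, run Knockout($n^2$) with open requests.

For $n\ge64$, every phase has at most $n^3$ requests.

**Lemma 4.3:** For each $d\in\Omega$, Verify($n$) has cost $O(n)$. For large $n$, its output is suboptimal with probability at most $e^{-12n}$.

*Proof:* Let $d\in\Omega_{l_0}$, and take $n$ so large that $L\ge l_0$. Condition on phase 1, and write $\|f\|^2=\sum_{j\le q}n_jf_j^2$.

The variable $Z=\sqrt{n_j}(z_j-d_j)$ satisfies $Ee^{tZ}\le e^{t^2/8}$ [20]. Averaging over $t=\sqrt2G$, with $G$ standard normal, gives $Ee^{Z^2}\le\sqrt2$. Hence
$$P_d\{\|z-d\|^2\ge s\}\le2^{q/2}e^{-s}.\tag{4.1}$$

Suppose that $m(\tilde d)\notin O(d)$. If $d$ does not $q$-imitate $\tilde d$, acceptance requires a deviation of at least $1/(2q)$ in a specified $x_j$. This has probability at most $2e^{-n^2/(2q^2)}$. If $d$ does $q$-imitate $\tilde d$, then $\|d-\tilde d\|\ge5\sqrt n$, so acceptance requires $\|z-d\|\ge4\sqrt n$. This has probability at most $2^{q/2}e^{-16n}$. Together with Lemma 4.1, these bounds prove the claim about the output.

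For the cost, let $H$ be the event that $|y_j-d_j|\le n^{-1/4}$ for all $j\le q$. It fails with probability at most $2qe^{-2n^{3/8}}$.

On $H$ we have $l\le l_0$ and $|\tilde d_j-d_j|\le2n^{-1/4}$ for $j\le q$. Each $j\in O(\tilde d)$ with $j\le q$ therefore has $d_j\ge d^*-4n^{-1/4}$, and is optimal for large $n$. So on $H$ the first two phases cost at most $(1+25v_{l_0})n+2q$.

Also on $H$, $\|d-\tilde d\|^2=O(\sqrt n)$. For large $n$, rejection thus requires $\|z-d\|^2\ge n/4$ or some $|x_j-d_j|\ge1/(4q)$. By (4.1) and Hoeffding's inequality, both are exponentially unlikely in $n$. There are at most $3n^3$ requests in all, so rejection and the failure of $H$ add $o(1)$ to the cost. □

**Theorem 4.2:**

(i) Under (C3), some automaton has $e_d(k)=O(1/k)$ for every $d\in\Omega$.

(ii) For every $g(k)\to\infty$, some automaton has $e_d(k)\le g(k)/k$ in every environment, for large $k$.

*Proof:* Part (i) follows from Lemmas 4.2 and 4.3.

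For (ii), choose integers $h(n)\to\infty$ with $h(n)\le n^2$ and, for large $n$, $2h(n)+1\le\inf_{k\ge2^n}g(k)$. Use Knockout($nh(n)$) as the plan of order $n$, and apply Lemmas 4.1 and 4.2. □

## V. Lower Bounds

In this section the automaton is arbitrary.

### A. Necessity of the Margin

**Lemma 5.1:** Let $\Omega$ be strict. Suppose that for each $d\in\Omega$ there is $c_d>0$ such that, for every $\epsilon>0$, $P_d\{\text{error}(k)\ge\epsilon\}\le e^{-c_dk}$ for large $k$. Then (C1) holds.

*Proof:* Take $d,d'\in\Omega$ with $i=m(d)\ne m(d')$. Fix $\epsilon\in(0,1/2)$, and put
$$\kappa=\frac2\eta\big((d_i-d'_i)^2+\epsilon\big).$$
Let $\sigma$ be the first instant $k>s$ with $p_i(k)\le1-\epsilon$. Choose $s$ so large that $P_d\{\sigma=\infty\}\ge1/2$.

At an instant $t$ with $s<t<\sigma$, the likelihood ratio of the response, $d'$ against $d$, has conditional second moment
$$1+\sum_jp_j(t)\frac{(d_j-d'_j)^2}{d_j(1-d_j)}\le e^\kappa.$$
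Let $s<n\le k$, and let $F\in\mathcal F_k$ be contained in $\{\sigma\ge k\}$. The Cauchy–Schwarz inequality gives
$$P_{d'}(F\mid\mathcal F_n)^2\le e^{\kappa k}P_d(F\mid\mathcal F_n).\tag{5.1}$$
The same holds with $d$ and $d'$ exchanged.

Apply the exchanged inequality with $n=s+1$ and $F=\{\sigma>k\}$. On $F$, the error under $d'$ exceeds $\epsilon$. Taking expectations and using (2.1), we obtain, for large $k$,
$$\tfrac14\le P_d(F)^2\le\eta^{-n}e^{\kappa k}P_{d'}(F)\le\eta^{-n}e^{(\kappa-c_{d'})k}.$$
Hence $\kappa\ge c_{d'}$.

Suppose next that $\kappa<c_d$. By (5.1),
$$P_{d'}\{n<\sigma<\infty\mid\mathcal F_n\}\le Z_n:=\sum_{k>n}\big(e^{\kappa k}P_d\{\sigma=k\mid\mathcal F_n\}\big)^{1/2}.$$
For large $n$, Jensen's inequality gives $E_dZ_n\le\sum_{k>n}e^{(\kappa-c_d)k/2}<1/2$. The event $\{\sigma>n,\ Z_n<1\}$ then has positive probability under $d$, and hence under $d'$. It follows that $P_{d'}\{\sigma=\infty\}>0$, which contradicts the hypothesis for $d'$.

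Thus $\kappa\ge\max(c_d,c_{d'})$. Letting $\epsilon\to0$ gives $(d_i-d'_i)^2\ge(\eta/2)\max(c_d,c_{d'})$. Using a given environment in both roles, we get $\gamma(d)\ge\min\{1,\sqrt{\eta c_d/2}\}$. □

### B. Necessity of the Teaching Conditions

**Lemma 5.2:** Fix $T$ and $l$. For all large $q$, the following holds whenever $m(d)\le l$, $\theta(d')\ge1/l$, and $d'$ $q$-imitates $d$. The set $B=O(d)\cap\{1,\ldots,q\}$ is disjoint from $O(d')$, and every $F\in\mathcal F_{T+1}$ of positive probability satisfies
$$\frac2\eta\Big(2+\sum_{j\le q,\ j\notin B}E_dN_j(T)(d_j-d'_j)^2\Big)\ge P_d(F)\ln\frac1{P_{d'}(F)}-\ln2.\tag{5.2}$$

*Proof:* Take $q\ge\max(q_0,T,3l)$, with $q_0$ from (2.2). For $j\in B$,
$$d'_j\le d'_{m(d)}+2/q\le(d')^*-1/l+2/q<(d')^*.$$

The rest is the standard change of measure [21]. The relative entropy of the first $T$ steps is $\sum_jE_dN_j(T)\operatorname{kl}(d_j,d'_j)$, where $\operatorname{kl}$ is the Bernoulli relative entropy. By data processing, this is at least the right side of (5.2).

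Now use $\operatorname{kl}(d_j,d'_j)\le2(d_j-d'_j)^2/\eta$. Inside the parentheses, the actions of $B$ contribute at most $T/q^2\le1$, and those above $q$ contribute at most $1/8$. □

**Lemma 5.3:** Put $v(d)=\limsup_TM_d(T)/\ln T$.

(i) If $v<\infty$ on $\Omega$, then (C3) holds.

(ii) If $v\le\eta/8$ on $\Omega$, then (C2) holds.

(iii) If some pair with $1/a+1/b>1$ is attainable on $\Omega$, then (C2) holds.

*Proof:* For (i) and (ii), let $\Omega_l$ consist of the $d\in\Omega$ with $m(d)\le l$, $\theta(d)\ge1/l$, $v(d)\le l$, and
$$M_d(T)\le(v(d)+\eta/16)\ln T\quad\text{for all }T>l.$$
This is an exhaustion. Fix $l\le l'$. Take $T$ large in terms of $l'$ and $\eta$, and then take $q$ large.

Let $d'\in\Omega_{l'}$ $q$-imitate $d\in\Omega_l$. Let $F$ be the event that at least half of the first $T$ choices lie in $B$. Markov's inequality gives
$$P_d(F)\ge1-\frac{2(M_d(T)+1)}T\ge\frac34,\qquad P_{d'}(F)\le\frac{2M_{d'}(T)}T\le T^{-5/6}.$$
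The sum in (5.2) is therefore at least $(\eta/4)\ln T$. So (2.4) holds with
$$w_j=\frac{4E_dN_j(T)}{\eta\ln T}\quad(j\le q,\ j\notin B),\qquad w_j=0\quad(j\in B).$$
These weights do not depend on $d'$, and their sum is at most $4v(d)/\eta+1/4$.

Hence $\tau(\Omega_l,\Omega_{l'})\le4l/\eta+1/4$, which proves (i). In case (ii) the sum is at most $3/4$, so the teaching number is zero by Remark 2.2.

For (iii), condition (2.3) gives, for $k>2C$,
$$P_d\{\text{error}(k)\ge(2C/k)^{1/a}\}\le\exp\big(-(k/(2C))^{1/b}\big).\tag{5.3}$$
Choose $\zeta$ with $\max(0,1-1/a)<\zeta<1/b$. Let $\Omega_l$ consist of the $d\in\Omega$ with $m(d)\le l$ and $\theta(d)\ge1/l$ such that, for all $T>l$,
$$M_d(T)\le\eta T^\zeta/8,\qquad e_d(T)\le1/8,\qquad P_d\{\text{error}(T)\ge1/2\}\le e^{-T^\zeta}.$$
By (5.3), this is an exhaustion.

Take $T$ and then $q$ large, and suppose that $d'\in\Omega_l$ $q$-imitates $d\in\Omega_l$. Let $F=\{\sum_{j\in B}p_j(T)\ge1/2\}$. By (2.2) and Markov's inequality, $P_d(F)\ge1/2$. Also $P_{d'}(F)\le e^{-T^\zeta}$. Then (5.2) gives
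$$4/\eta+T^\zeta/4\ge T^\zeta/2-\ln2,$$
which is false for large $T$. Hence $\tau(\Omega_l,\Omega_l)=0$. □

## VI. The Classification

The assumptions of Section II-A remain in force. Each upper bound below is achieved by one automaton for all $d\in\Omega$, from some instant onward.

**Theorem 6.1:** Every strict class is of exactly one of the following types.

1. *(C1) holds.* Some automaton has $e_d(k)\le e^{-c_dk}$, with $c_d>0$. No automaton is faster than exponential on all of $\Omega$.
2. *(C2) holds and (C1) fails.* For every $\varphi(k)=o(k)$, some automaton has $e_d(k)\le e^{-\varphi(k)}$. No automaton is exponential on all of $\Omega$.
3. *(C3) holds and (C2) fails.* Some automaton has $e_d(k)=O(1/k)$. Every automaton has $\limsup_kke_d(k)>\eta/8$ for some $d\in\Omega$.
4. *(C3) fails.* For every $g(k)\to\infty$, some automaton has $e_d(k)\le g(k)/k$. Every automaton has $\limsup_kke_d(k)=\infty$ for some $d\in\Omega$.

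*Proof:* By Remark 2.2, the four cases are exclusive and exhaustive. The upper bounds follow from Theorems 3.1 and 4.2.

If $m(d)\ne m(d')$, every probability vector has error at least $1/2$ under $d$ or under $d'$. By (2.1),
$$P_d\{\text{error}(k)\ge1/2\}+P_{d'}\{\text{error}(k)\ge1/2\}\ge\eta^k.\tag{6.1}$$
This is the lower bound for type 1. For type 2, use Markov's inequality and Lemma 5.1. For types 3 and 4, use Lemma 5.3 and the inequality $v(d)\le\limsup_kke_d(k)$. □

**Theorem 6.2:** On a strict class, a pair $a,b>0$ is attainable if and only if

- $b\ge1$, for type 1;
- $b>1$, for type 2;
- $1/a+1/b\le1$, for types 3 and 4.

*Proof:* Increasing $a$ or $b$ preserves attainability. Algorithm Dwell is deterministic, so it has $P_d\{\text{error}(k)\ge\epsilon\}=e_d(k)$. Theorems 3.1 and 4.1 now give sufficiency.

By (5.3) and (6.1), $b<1$ is impossible. By (5.3) and Lemma 5.1, $b=1$ requires (C1). By Lemma 5.3(iii), $1/a+1/b>1$ requires (C2). □

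**Theorem 6.3:** Every class, with or without ties, falls under exactly one of the following cases.

(a) (C2) holds, and some automaton has $M_d(T)=O(1)$.

(b) (C2) holds, and every automaton has unbounded $M_d$ for some $d\in\Omega$. For every $g(T)\to\infty$, some automaton has $M_d(T)\le g(T)$.

(c) (C3) holds and (C2) fails. Some automaton has $M_d(T)=O(\ln T)$. Every automaton has $v(d)>\eta/8$ for some $d\in\Omega$.

(d) (C3) fails. For every $g(T)\to\infty$, some automaton has $M_d(T)\le g(T)\ln T$. Every automaton has $v(d)=\infty$ for some $d\in\Omega$.

Case (b) does not occur for strict classes.

*Proof:* Combine Theorems 3.2 and 4.2 with Lemma 5.3. In case (d), apply Theorem 4.2(ii) to the function $k\mapsto\frac12\inf_{T\ge k}g(T)$. The last assertion follows from Theorem 3.1(ii). □

## VII. Discussion

The examples below use infinitely many actions and show that every case occurs. The *needle* at $i$ is the environment with $d_i=1/2$ and all other entries $1/4$.

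*Case (i): Type 1.* The class of all needles has margin $1/4$.

*Case (ii): Type 2.* Take all environments with a single optimal action and $d^*=1/2$. The margins are zero. Among members with $m\le l$ and $\theta\ge1/l$, there is no $q$-imitation for $q>l$.

*Case (iii): Type 3.* Take the needles at $i\ge2$, together with all $d$ having $d_1=3/4$ and $d_j\in[1/4,1/2)$ for $j\ge2$.

Among members with $m\le l$ and for large $q$, only needles are imitated, and only by environments of the second kind. The weight $w_1=4$ therefore proves (C3).

Suppose (C2) held, with no $q_l$-imitation in $\Omega_l$. Choose $l_j\ge j$ such that $\Omega_{l_j}$ contains the needle at $j$. Take $d$ of the second kind with $d_j\ge1/2-1/q_{l_j}$ for every $j\ge2$. For large $j$, it lies in $\Omega_{l_j}$ and $q_{l_j}$-imitates that needle, a contradiction.

In this class, the exact reward probability of an action reveals whether it is optimal. Logarithmic regret is nevertheless unavoidable.

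*Case (iv): Type 4.* Take the needle at 1 and, for each $j\ge2$, the environment obtained by raising its $j$-th entry to $3/4$. Each of these imitates the needle for all $q$ and forces $w_j\ge4$. So (C3) fails for every exhaustion.

*Case (v): Arbitrarily slowly growing regret.* Let $x=(x_n)$, with $x_n\in\{2n,2n+1\}$. In $d^x$, action 1 and all actions $x_n$ have value $1/4$, and the others have value $1/2$. Obtain $d^{x,n}$ from $d^x$ by raising action 1 to $3/4$ and setting both actions of the $n$-th pair to $1/4$. Let $\Omega$ consist of all these environments.

Condition (C2) holds, with $\Omega_l$ containing all $d^x$ and all $d^{x,n}$ with $n\le l$, and with $q=2l+5$.

Suppose that some automaton had bounded mistakes in every $d\in\Omega$. Let $F$ be the event that the $n$-th pair is never chosen and action 1 is not chosen after instant $s$. Comparing likelihoods gives
$$\eta^sP_{d^x}(F)\le P_{d^{x,n}}(F)=0.$$
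Under $d^x$, action 1 is chosen only finitely often. Hence every pair is almost surely chosen.

Now draw the $x_n$ independently and uniformly. The first choice in each pair is a mistake with conditional probability $1/2$, so there are almost surely infinitely many mistakes. By Fubini's theorem, this holds for some fixed $x$, a contradiction. Thus $\Omega$ falls under Theorem 6.3(b).

*Remark 7.1:* Cases (i), (iii) and (iv) all have minimum size $1/4$, so size does not determine the speed of learning.

*Remark 7.2:* Consider the class of [1], with finitely many actions and size at least $\theta_0\le1/4$. It contains an imitating pair as in Case (iv), so (C2) fails. For fixed size, the bounds stated in [1] are $O(\epsilon^{-1}+\ln^2(1/\delta))$, with a learning parameter chosen from $\delta$. By Theorem 6.2, no single automaton meets them for all $\epsilon$ and $\delta$. Theorem 4.1 achieves the best possible exponents, with a bound that is uniform over the binary environments of that class considered here.

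## VIII. Conclusion

For binary responses, reward probabilities bounded away from 0 and 1, and positive size, we have classified the speeds at which classes with countably many actions can be learned. The margin and the teaching number play the role that combinatorial dimensions play in supervised learning. They measure something different, however. A supervised learner receives examples regardless of its hypothesis. An automaton learns only about the actions it takes, so its speed depends on how much the optimal actions reveal about their own optimality.

Three limitations remain. We have no structural test that separates cases (a) and (b) of Theorem 6.3 for classes with ties. Apart from Theorem 4.1, the constants are not made explicit. Finally, the automata that depend on an exhaustion establish what is possible and need not be computationally efficient.

## References

[1] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, 1996.

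[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice Hall, 1989.

[3] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

[4] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, pp. 284–294, 2020.

[5] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

[6] R. Agrawal, D. Teneketzis, and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Trans. Automat. Contr.*, vol. 34, 1989.

[7] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, pp. 715–743, 1997.

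[8] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," arXiv:1411.2919, 2014.

[9] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," arXiv:2206.02326, 2022.

[10] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: Toward a non-asymptotic theory," arXiv:2304.12466, 2023.

[11] T. L. Lai and S. Yakowitz, "Machine learning and nonparametric bandit theory," *IEEE Trans. Automat. Contr.*, vol. 40, 1995.

[12] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," in *Proc. ALT*, 2025.

[13] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in *Proc. STOC*, 2021.

[14] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[15] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in finitely-armed and continuous-armed bandits," *Theoret. Comput. Sci.*, vol. 412, 2011.

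[16] G. M. Benedek and A. Itai, "Nonuniform learnability," *J. Comput. Syst. Sci.*, vol. 48, 1994.

[17] S. A. Goldman and M. J. Kearns, "On the complexity of teaching," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[18] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[19] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *Proc. AISTATS*, 2017.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Stat. Assoc.*, vol. 58, pp. 13–30, 1963.

[21] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, 2019.
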